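# A Cube-Root Law for Adaptive Seeding with Additive Influence

Claude

*Autonomous unpublished manuscript*

*Index Terms*—social networks; adaptive seeding; hardness of approximation; stochastic optimization; randomized rounding

*Abstract*—Seeman and Singer showed that adaptive seeding has a $(1-1/e-\epsilon)$-approximation when the influence function is additive or symmetric submodular. We determine how far this guarantee can be improved when every neighbor arrives with probability at least a fixed $p>0$ and influence is measured on the second-stage seeds.

Our main result is that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio achievable in randomized polynomial time is $1-1/e+p^{1/3+o(1)}$ as $p\to0$. The lower bound holds even when influence is just the number of second-stage seeds. The matching algorithm handles arbitrary weights and beats $1-1/e$ for every fixed $p$. The greedy algorithm gains only $O(\sqrt p)$ in the worst case.

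## I. Introduction

A marketing campaign can usually approach only a small part of a social network. The Adaptive Seeding model of Seeman and Singer [1] extends influence maximization [2] to this situation. The campaign first rewards some accessible users, whose friends then arrive at random. It spends the rest of its budget on the friends who arrived.

Besides a constant factor approximation for the Triggering model, Seeman and Singer give a $(1-1/e-\epsilon)$-approximation for additive functions, which include the Voter model [3], and for symmetric submodular functions. Horel and Singer [4] later made the additive case practical, again with ratio $1-1/e$.

Since $1-1/e$ is the threshold for Max-$k$-Cover [5], these guarantees look final. The usual reduction, however, encodes the covering problem in the influence function, and an additive function cannot do that. Here the difficulty must come from overlaps between the neighborhoods of the accessible users. This covering problem has an unusual feature: a covered neighbor who arrives still has to be paid, out of the same budget that pays for covering her.

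### A. Arrival probabilities and the shared budget

Suppose every neighbor arrives with probability $p$, and every first-stage seed of the optimal policy has about $d$ useful neighbors. An algorithm then has two ways to beat $1-1/e$.

**Large neighborhoods leave budget unspent.** For each unit spent in the first stage, the optimal policy spends about $pd$ in the second. A policy that reaches only a $1-1/e$ fraction of the useful neighbors saves a constant fraction of this expense. Moving the savings to the first stage gains an amount of order $pd$.

**Small neighborhoods fluctuate.** After some seeds have been chosen at random, the fraction of a neighborhood that is still uncovered fluctuates by about $1/\sqrt d$ or more. Favoring the neighborhoods that happen to be less covered should gain about $1/\sqrt d$.

The two gains balance at $d=p^{-2/3}$, where both equal $p^{1/3}$. We prove that this calculation gives the right exponent.

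### B. Techniques

**Sparse hard instances.** A hard instance must have small neighborhoods, so that its second stage is cheap. We use the partition gadget of Feige [5], keep track of its alphabet size, and sample the elements as in Trevisan's reductions for bounded degree problems [6].

**Correlated rounding.** The algorithm rounds the linear program of [4]. For small neighborhoods it draws half of the solution at random and biases the other half, following the outline used by Barak et al. [7] for bounded degree constraint satisfaction. Correlated biases can cover the same nodes repeatedly and lose more than they gain. We control this loss by building the biases from $r$-wise intersections of sampled neighborhoods, for a suitable $r=O(\log\log d)$.

### C. The main result: the exponent is one third

Fix a sufficiently small $p>0$. Consider instances in which all arrival probabilities are at least $p$, and influence is an additive or symmetric submodular function of the second-stage seeds. We show that, for an absolute constant $C$:

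- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves the ratio
$$1-1/e+C\,\big(p\ln(1/p)\big)^{1/3}.$$
- A randomized polynomial-time algorithm achieves the ratio
$$1-1/e+p^{1/3}\,e^{-C(\ln\ln(1/p))^2}.$$

An instance with larger probabilities also satisfies the assumption for a smaller $p$. Hence $1-1/e$ can be beaten for every fixed $p>0$, including deterministic arrivals.

The two bounds on the gain differ by a factor $p^{-o(1)}$, which we do not remove. The running time is $n^{\mathrm{poly}(1/p)}$ on inputs of size $n$, and we have not optimized constants. The results do not determine the best ratio for the full Triggering model.

### D. Paper Organization

Section II fixes the model and the tools. Section III proves the lower bound, and Section IV gives the matching algorithm. Section V shows that the greedy algorithm does not reach the exponent $1/3$, and that the shared budget is essential.

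### E. Related Work

Badanidiyuru, Papadimitriou, Rubinstein, Seeman and Singer [8] obtain ratio $(1-1/e)^2$ for all monotone submodular functions. We borrow their idea of cutting neighborhoods into blocks of bounded expected size. Rubinstein, Seeman and Singer [9] study approximability when nodes have different costs, whereas all our costs are one. For additive functions, Horel and Singer [4] show that exact optimization is NP-hard even with deterministic arrivals. We know of no published ratio above $1-1/e$ for either of our two classes, and no published inapproximability bound for them in terms of $p$.

For Max-$k$-Cover with sets of size at most $d$, the greedy algorithm beats $1-1/e$ by an amount of order $1/d$; see [10], and see [11] for recent results on more general set systems. A gain of $1/d$ would balance against $pd$ at $\sqrt p$. We need a larger gain, from a rounding that also preserves marginals and has concentrated cost, so we prove the required rounding lemmas in full.

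## II. Preliminaries

An instance consists of a set $X$ of accessible nodes, their neighbors $U=\mathcal N(X)$, a budget $k$, probabilities $p_j$ for $j\in U$, and an influence function $f:2^U\to\mathbb R_+$. Following the conventions of [1], $X$ and $U$ are disjoint and only second-stage seeds contribute influence. Let $R$ contain each $j\in U$ independently with probability $p_j$. The value of $S\subseteq X$, with $|S|\le k$, is
$$A(S)=\mathbb E\big[\max\{f(T):T\subseteq R\cap\mathcal N(S),\ |T|\le k-|S|\}\big],$$
and $\mathrm{OPT}=\max_SA(S)$. We call the instance *$p$-reliable* if $p_j\ge p$ for all $j$. Throughout, $p$ is a fixed rational number.

**Influence functions.** The function $f$ is *additive* if $f(T)=\sum_{j\in T}w_j$ with $w_j\ge0$. It is *symmetric submodular* if $f(T)=g(|T|)$, where $g$ is concave and nondecreasing and $g(0)=0$. We interpolate $g$ linearly between integers. In both cases the second stage is solved by sorting. The value $A(S)$ can be computed exactly by dynamic programming on the number of arrivals.

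**Approximation.** An algorithm achieves ratio $\gamma$ if it returns $S$ with $A(S)\ge\gamma\,\mathrm{OPT}$ with probability at least $2/3$. We describe arithmetic and sampling as exact; polynomially many bits of precision suffice.

**Probabilistic tools.** If $Y$ is binomial with mean $a>0$ and $t\ge2a$, then
$$\mathbb E\min\{t,Y\}\ge a-1/4. \tag{1}$$
Indeed, $(Y-2a)_+\le(Y-a)^2/(4a)$ and $\mathrm{Var}\,Y\le a$.

For a finite vector $y\ge0$, let $\mathrm{Poi}(y)$ be the random multiset containing an independent $\mathrm{Poisson}(y_B)$ number of copies of each index $B$. We use three standard results.

- *Mecke's formula* [15]. If $\Pi\sim\mathrm{Poi}(y)$ and $H\ge0$, then $\mathbb E\sum_{B\in\Pi}H(B,\Pi)=\sum_By_B\,\mathbb EH(B,\Pi+B)$.
- *Hypercontractivity* [14]. A polynomial $\xi$ of degree $r$ in independent uniform signs satisfies $\|\xi\|_m\le(m-1)^{r/2}\|\xi\|_2$ for $m\ge2$.
- *The Efron–Stein inequality* [16]. If $Y$ is a function of independent variables and $Y_i$ is any function of all but the $i$-th, then $\mathrm{Var}\,Y\le\sum_i\mathbb E(Y-Y_i)^2$.

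**Label Cover.** An instance is a bipartite multigraph $(W,W',E)$ in which all vertices of $W$ have the same degree, together with maps $\pi_e:\Sigma\to\Sigma'$. A labeling satisfies the edge $e=(v,v')$ if $\pi_e$ sends the label of $v$ to the label of $v'$. The PCP theorem and parallel repetition [12], [13] give the following. For every fixed $\eta\in(0,1/2)$, with alphabets of size $\eta^{-O(1)}$, it is NP-hard to distinguish between two cases:

- YES: some labeling satisfies all edges.
- NO: no labeling satisfies more than an $\eta$ fraction of the edges.

## III. The Lower Bound

The reduction has three steps.

1) We turn Label Cover into a distribution over second-stage nodes that is hard to cover.

2) We sample just enough nodes to preserve the gap.

3) We add just enough budget to pay for their arrivals. Diverting this budget to the first stage then helps very little.

### A. A hard distribution of neighbors

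Fix an integer $K\ge2$ and put $\epsilon=1/K$. Take a Label Cover instance with $\eta=\epsilon^7$, and let $\kappa=|W|$ and $X=W\times\Sigma$.

A random second-stage node $j$ is generated as follows. Let $v'\in W'$ be the endpoint of a uniformly random edge. Choose $K$ independent uniform edges $e_i=(v_i,v')$ at $v'$, and a uniformly random function $h:\Sigma'\to[K]$. The neighbors of $j$ are
$$\{(v_i,\sigma):i\in[K],\ \sigma\in\Sigma,\ h(\pi_{e_i}(\sigma))=i\}.$$
Each $e_i$ is uniform in $E$, so each $v_i$ is uniform in $W$.

**Lemma 3.1.** *In a YES instance, some $S\subseteq X$ of size $\kappa$ has $\Pr[j\in\mathcal N(S)]=1$. In a NO instance, every $S$ of size $\kappa$ has $\Pr[j\in\mathcal N(S)]\le1-1/e+3\epsilon$.*

*Proof:* Given a satisfying labeling, let $S$ pair each vertex of $W$ with its label. If $h$ sends the label of $v'$ to $i$, then the member of $S$ at $v_i$ is a neighbor of $j$.

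Now consider a NO instance. Put $S_v=\{\sigma:(v,\sigma)\in S\}$, so that $\mathbb E|S_{v_i}|=1$. By Markov's inequality, the probability that some $|S_{v_i}|$ exceeds $K^2$ is at most $\epsilon$.

Say that $i\ne i'$ *collide* if $|S_{v_i}|,|S_{v_{i'}}|\le K^2$ and the sets $\pi_{e_i}(S_{v_i})$ and $\pi_{e_{i'}}(S_{v_{i'}})$ intersect. Consider the following random labeling. Each $v\in W$ receives a uniform member of $S_v$. Independently, each $v'\in W'$ picks a uniform incident edge $e=(v,v')$ and receives the image under $\pi_e$ of a fresh uniform member of $S_v$. Empty lists give arbitrary labels.

A uniform edge, together with the edge picked by its endpoint in $W'$, is distributed as $(e_1,e_2)$. The labeling therefore satisfies an expected fraction at least $K^{-4}\Pr[1,2\text{ collide}]$ of the edges. Hence some pair collides with probability at most $K^2\cdot K^4\eta=\epsilon$.

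Outside these two events the sets $\pi_{e_i}(S_{v_i})$ are pairwise disjoint. The probability over $h$ that $j\notin\mathcal N(S)$ is then at least $(1-\epsilon)^{\sum_i|S_{v_i}|}$. By Jensen's inequality,
$$\Pr[j\notin\mathcal N(S)]\ge(1-\epsilon)^K-2\epsilon\ge1/e-3\epsilon. \qquad\blacksquare$$

### B. Sampling the neighbors and setting the budget

Put $d=\lceil2\epsilon^{-2}\ln(e|\Sigma|)\rceil=O(\epsilon^{-2}\ln(1/\epsilon))$. Draw $N=d\kappa$ independent nodes from the distribution above, and let $U$ consist of those that have a neighbor.

**Lemma 3.2.** *In a NO instance, with probability at least $1-e^{-3}$, every $S\subseteq X$ satisfies*
$$|\mathcal N(S)|\le\max\{1,|S|/\kappa\}\,(1-1/e+4\epsilon)N.$$

*Proof:* There are at most $(e|\Sigma|)^\kappa$ sets of size $\kappa$. By Lemma 3.1 and Hoeffding's inequality, each violates the bound with probability at most $e^{-2\epsilon^2N}\le(e|\Sigma|)^{-4\kappa}$. A union bound handles all sets of size $\kappa$, and hence all smaller sets. If $|S|>\kappa$, a random $\kappa$-subset of $S$ has at least $(\kappa/|S|)\,|\mathcal N(S)|$ neighbors in expectation, which gives the bound for $S$. ∎

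**Theorem 3.3.** *There is an absolute constant $C$ such that the following holds for every sufficiently small $p>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm for adaptive seeding achieves ratio $1-1/e+C(p\ln(1/p))^{1/3}$, even when $f(T)=|T|$ and every $p_j$ equals $p$.*

*Proof:* Take $K=\lceil(p\ln(1/p))^{-1/3}\rceil$, so that $pd=O(\epsilon)$. By taking disjoint copies of the Label Cover instance, we may assume $\kappa\ge1/(p\epsilon)$. Use the sampled graph with budget
$$k=\kappa+\lceil2pN\rceil.$$

In a YES instance, $\kappa$ seeds reach all $N$ nodes. By (1),
$$\mathrm{OPT}\ge pN-1/4\ge(1-\epsilon)pN.$$
In a NO instance we use $A(S)\le p|\mathcal N(S)|$ and $k/\kappa\le1+2pd+\epsilon$. By Lemma 3.2, with probability at least $1-e^{-3}$,
$$\mathrm{OPT}\le(1+2pd+\epsilon)(1-1/e+4\epsilon)\,pN.$$
The ratio of these two bounds is $1-1/e+O(\epsilon)$. Since $A(S)$ can be computed, an algorithm with a better ratio distinguishes the two cases with bounded error. ∎

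## IV. A Matching Algorithm

We first treat additive functions. The argument proceeds as follows.

1) We express an optimal solution of a linear relaxation as a fractional collection of blocks of neighbors.

2) We develop a correlated rounding that gains $d^{-1/2-o(1)}$ when the relevant blocks have at most $d$ nodes.

3) When the relevant blocks are larger, we gain $\Omega(pd)$ by moving budget between the stages.

4) We convert the rounded solution, which meets the budget in expectation, into an adaptive policy.

Assume $p$ is sufficiently small. In this section the parameters are
$$d=\lceil p^{-2/3}\rceil,\qquad r_0=\lceil\log_2\ln(12d)\rceil,\qquad m=2\lceil10\ln d\rceil,$$
$$\delta=\frac{(8r_0m)^{-r_0}}{10^4\sqrt d},\qquad\epsilon=\frac\delta{14},\qquad D=\frac3{\epsilon p},\qquad k_0=\frac{16D^2}{\epsilon^4}.$$
Thus $\delta=p^{1/3}e^{-O((\ln\ln(1/p))^2)}$ and $k_0=\mathrm{poly}(1/p)$. If $k<k_0$ we find an optimal set by enumeration, so assume $k\ge k_0$.

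### A. From a linear program to blocks

Discard nodes of weight zero, and put $\omega_j=p_jw_j>0$. For $T\subseteq U$ write $\omega(T)=\sum_{j\in T}\omega_j$ and $\mu(T)=\sum_{j\in T}p_j$. Following [4], let $\mathrm{LP}$ be the value of
$$\max\sum_j\omega_jq_j\quad\text{s.t.}\quad\sum_x\lambda_x+\sum_jp_jq_j\le k,\qquad q_j\le\sum_{x:\,j\in\mathcal N(x)}\lambda_x,$$
with all variables in $[0,1]$. We have $\mathrm{OPT}\le\mathrm{LP}$. To see this, let $\lambda$ indicate an optimal first stage, and let $q_j$ be the probability that $j$ is seeded given $j\in R$.

A *block* is a nonempty set $B\subseteq\mathcal N(x)$ with a designated *owner* $x\in X$. Its cost is $c_B=1+\mu(B)$. A *block system* is a finite family $\mathcal B$ of blocks, possibly with repetitions, together with intensities $y_B>0$. The *load* of $j$ and the *value* of the system are
$$\ell_j=\sum_{B\ni j}y_B,\qquad L=\sum_j\omega_j\ell_j=\sum_By_B\,\omega(B).$$

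**Lemma 4.1.** *In polynomial time we can find a block system such that:*

1. *all loads are at most $1$, and $L=(1-3\epsilon)\mathrm{LP}$;*
2. *$\sum_By_Bc_B\le(1-2\epsilon)k$;*
3. *every block has $|B|\le D$, $c_B\le D$ and $\omega(B)\le\mathrm{LP}$.*

*Proof:* Let $(\lambda,q)$ be optimal, and put $\theta_j=q_j/\sum_{x:j\in\mathcal N(x)}\lambda_x$, with $0/0=0$. For each $x$ with $\lambda_x>0$, consider the sets $\{j\in\mathcal N(x):\theta_j\ge t\}$ for $t\in(0,1]$. At most $|U|$ distinct nonempty sets occur. Give each the intensity $\lambda_x$ times the length of the interval of $t$ that produces it. The load of $j$ is then $q_j$, and the total intensity is at most $\sum_x\lambda_x$.

Split each block $B$ into pieces with $\mu\le1/\epsilon+1$, all but at most one of which have $\mu\ge1/\epsilon$. There are at most $1+\epsilon\mu(B)$ pieces, and each inherits the owner and intensity of $B$. The loads are unchanged, and now $\sum_By_Bc_B\le(1+\epsilon)k$. Finally, multiply all intensities by $1-3\epsilon$. This gives the first two claims.

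The bounds on $|B|$ and $c_B$ follow from $\mu(B)\le1/\epsilon+1$ and $p_j\ge p$. Since $c_B\le k$, one block with its owner is a feasible solution of the program, so $\omega(B)\le\mathrm{LP}$. ∎

We fix this system from now on. For a multiset $M$ of blocks, $\cup M$ denotes their union.

### B. Rounding small blocks

A sample from $\mathrm{Poi}(y)$ covers $j$ with probability $1-e^{-\ell_j}$. In this subsection we improve on this under the following assumption.

> $(*)$ We are given $U'\subseteq U$ and $\mathcal B'\subseteq\mathcal B$ with $\omega(U')\ge L/3$. Every block of $\mathcal B'$ has at most $d$ nodes in $U'$, and every node of $U'$ receives load at least $1/4$ from $\mathcal B'$.

For $\alpha=(B_1,\dots,B_r)\in\mathcal B^r$, write $I_\alpha=\bigcap_iB_i$ and $y_\alpha=\prod_iy_{B_i}$. Define the similarity of a set $I$ and a block $B$ by
$$s(I,B)=\frac{\omega(I\cap B)}{\sqrt{\omega(I)\,\omega(B)}},$$
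with $s(\emptyset,B)=0$. We will repeatedly use
$$\sum_{\alpha\in\mathcal B^r:\,j\in I_\alpha}y_\alpha=\ell_j^{\,r}\le1,\qquad s(I,B)^2\le\frac{\omega(I\cap B)}{\omega(B)}. \tag{2}$$

The analysis rests on the quantities
$$G_r=\sum_{\alpha\in\mathcal B^r}\sum_{B\in\mathcal B}y_\alpha y_B\,\omega(I_\alpha\cap B)\,s(I_\alpha,B).$$
A bias built from $r$-wise intersections has a first-order gain governed by $G_r$, and a second-order loss governed by $G_1$.

**Lemma 4.2.** *Under $(*)$, some $r\in\{1,\dots,r_0\}$ has $G_r\ge4^{-r_0}L/(120\sqrt d)$.*

*Proof:* Choose $j\in U'$ with probability proportional to $\omega_j$. Given $j$, choose $B_1,B_2,\dots$ independently among the blocks of $\mathcal B'$ that contain $j$, with probabilities proportional to $y$. Put
$$t_r=\omega(B_1\cap\dots\cap B_r),\qquad h_r=\mathbb E\ln(t_r/\omega_j)\ge0.$$
By $(*)$,
$$\mathbb E\,\frac{t_1}{\omega_j}\le\frac4{\omega(U')}\sum_{B\in\mathcal B'}y_B\,\omega(B)\,|B\cap U'|\le12d.$$
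Hence $h_1\le\ln(12d)\le2^{r_0}$.

Some $r\le r_0$ satisfies $h_{r+1}\ge h_r/2-1$, since otherwise $h_{r_0+1}<2^{-r_0}h_1-1\le0$. Fix such an $r$. In the definition of $G_r$, expand $\omega(I_\alpha\cap B)$ as a sum over nodes, and keep only the nodes of $U'$ and the blocks of $\mathcal B'$. Then $(*)$ and Jensen's inequality give
$$G_r\ge\frac{\omega(U')}{4^{r+1}}\,\mathbb E\frac{t_{r+1}}{\sqrt{t_r\,\omega(B_{r+1})}}\ge\frac L{3\cdot4^{r+1}}\,e^{h_{r+1}-h_r/2-h_1/2}\ge\frac{4^{-r}L}{12e\sqrt{12d}}.$$
Finally, $12e\sqrt{12}<120$. ∎

**The procedure.** Let $r\in\{1,\dots,r_0\}$ maximize $G_r$. Then $G_r\ge G_1$, and $G_r$ satisfies the bound of Lemma 4.2. Put $\beta=m^{-r}/e$.

---
**CORRELATEDROUNDING**

1. Draw independent $\Pi_1,\dots,\Pi_r\sim\mathrm{Poi}(y/r)$. Give each sampled copy of a block an independent uniform sign.
2. Let $M_1$ consist of the copies with sign $-1$.
3. For a tuple of copies $a\in\Pi_1\times\dots\times\Pi_r$, let $I_a$ be their intersection and $\chi_a$ the product of their signs. For each $B\in\mathcal B$, set
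$$\xi_B=\beta\sum_as(I_a,B)\,\chi_a,\qquad\zeta_B=\max\{-1,\min\{1,\xi_B\}\}.$$
4. Given these choices, draw a Poisson sample $M_2$ with intensities $y_B(1+\zeta_B)/2$.

**return** $M=M_1+M_2$

---

For fixed $p$ this takes polynomial time. Write $\Pi=(\Pi_1,\dots,\Pi_r)$. Given $\Pi$, the variables $\chi_a$ are orthonormal.

Note that $M_1\sim\mathrm{Poi}(y/2)$. Reversing all signs in $\Pi_1$ negates every $\zeta_B$, so $\mathbb E\zeta_B=0$. Each block $B$ therefore occurs in $M$ exactly $y_B$ times in expectation.

We first check that the truncation in step 3 has little effect.

**Lemma 4.3.** *Every block satisfies $\|\xi_B-\zeta_B\|_2\le d^{-10}$.*

*Proof:* Let $n_{ij}$ be the number of copies in $\Pi_i$ that contain $j$. By (2), the variance of $\xi_B$ given $\Pi$ is
$$v=\beta^2\sum_as(I_a,B)^2\le\beta^2\sum_{j\in B}\frac{\omega_j}{\omega(B)}\prod_{i=1}^rn_{ij}.$$
For fixed $j$, the $n_{ij}$ are independent Poisson variables of mean at most one. The $t$-th moment of such a variable is at most the $t$-th Bell number, and so at most $t^t$. By convexity, $\mathbb Ev^{m/2}\le\beta^mm^{rm/2}$. Hypercontractivity now gives
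$$\mathbb E\,\xi_B^m\le m^{rm/2}\,\mathbb Ev^{m/2}\le(\beta m^r)^m=e^{-m}\le d^{-20}.$$
Since $m$ is even, $(\xi_B-\zeta_B)^2\le\xi_B^m$ pointwise. ∎

**Lemma 4.4.** *Under $(*)$, $\ \mathbb E\,\omega(\cup M)\ge\sum_j\omega_j(1-e^{-\ell_j})+\delta L$.*

*Proof:* Let $u_j$ indicate that $j\notin\cup M_1$, so $\mathbb Eu_j=e^{-\ell_j/2}$. Put
$$\Delta_j=\sum_{B\ni j}y_B\zeta_B,\qquad\Gamma_j=\sum_{B\ni j}y_B\xi_B.$$
Then $|\Delta_j|\le1$, and $\|\Delta_j-\Gamma_j\|_2\le\ell_jd^{-10}$ by Lemma 4.3. Using $e^{-z}\le1-z+z^2$ for $|z|\le1/2$,
$$\begin{aligned}
\Pr[j\notin\cup M]&=e^{-\ell_j/2}\,\mathbb E[u_je^{-\Delta_j/2}]\\
&\le e^{-\ell_j}-\tfrac12e^{-\ell_j/2}\,\mathbb E[u_j\Delta_j]+\tfrac14\mathbb E\Delta_j^2\\
&\le e^{-\ell_j}-\tfrac12e^{-\ell_j/2}\,\mathbb E[u_j\Gamma_j]+\tfrac12\mathbb E\Gamma_j^2+\ell_jd^{-10}.
\end{aligned} \tag{3}$$

*The gain.* Let $n_j=\sum_in_{ij}$. The indicator $u_j$ is the product of $(1+\text{sign})/2$ over the $n_j$ copies that contain $j$. Hence $\mathbb E[u_j\chi_a\mid\Pi]$ equals $2^{-n_j}$ if $j\in I_a$, and equals zero otherwise. Applying Mecke's formula to each $\Pi_i$, and using $\mathbb E2^{-n_j}=e^{-\ell_j/2}$, we get
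$$\mathbb E[u_j\xi_B]=\beta(2r)^{-r}e^{-\ell_j/2}\sum_{\alpha:\,j\in I_\alpha}y_\alpha\,s(I_\alpha,B).$$
All terms are nonnegative and $e^{-\ell_j}\ge1/e$, so
$$\sum_j\omega_j\cdot\tfrac12e^{-\ell_j/2}\,\mathbb E[u_j\Gamma_j]\ge\frac{\beta(2r)^{-r}}{2e}\,G_r. \tag{4}$$

*The loss.* By orthonormality and Mecke's formula,
$$\mathbb E\Gamma_j^2=\beta^2r^{-r}\sum_\alpha y_\alpha\Big(\sum_{B\ni j}y_B\,s(I_\alpha,B)\Big)^2.$$
For nodes $i,j$ define $\rho(i,j)=\sum_{B\ni i,j}y_B/\sqrt{\omega(B)}$. For nonempty $I$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_{B\ni j}y_B\,s(I,B)\Big)^2=\frac1{\omega(I)}\Big(\sum_{i\in I}\omega_i\rho(i,j)\Big)^2\le\sum_{i\in I}\omega_i\rho(i,j)^2.$$
Moreover,
$$\sum_{i,j}\omega_i\omega_j\rho(i,j)^2=\sum_{B,B'}y_By_{B'}\frac{\omega(B\cap B')^2}{\sqrt{\omega(B)\omega(B')}}=G_1.$$
Summing over $\alpha$ with (2), we obtain
$$\sum_j\omega_j\,\mathbb E\Gamma_j^2\le\beta^2r^{-r}G_1\le\beta^2r^{-r}G_r. \tag{5}$$

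Since $\beta\le2^{-r}/(2e)$, half the right side of (5) is at most half the right side of (4). Multiply (3) by $\omega_j$ and sum over $j$. The improvement over $\sum_j\omega_j(1-e^{-\ell_j})$ is at least
$$\frac{(2rm)^{-r}}{4e^2}G_r-d^{-10}L\ \ge\ \Big(\frac{(8r_0m)^{-r_0}}{480e^2\sqrt d}-d^{-10}\Big)L.$$
This is at least $\delta L$, because $480e^2<5000$ and $d^{-10}\le\delta$ for large $d$. ∎

The biases are correlated, so we must also check that the cost is concentrated.

**Lemma 4.5.** *The standard deviation of $Z=\sum_{B\in M}c_B$ is at most $2D\sqrt k+d^{-10}k$.*

*Proof:* Write $Z-\mathbb EZ$ as a sum of three terms:

- the deviation of the cost of $M_1$ from its mean;
- the deviation of the cost of $M_2$ from its mean given $\zeta$;
- the quantity $\frac12\sum_By_Bc_B\zeta_B$.

Each of the first two has variance $\frac12\sum_By_Bc_B^2\le D^2k/2$.

In the third, replacing $\zeta$ by $\xi$ changes the $2$-norm by at most $d^{-10}k$. The blocks that meet a given $I_\alpha$ satisfy $\sum y_Bc_B\le D\sum_{j\in I_\alpha}\ell_j\le D^2$. Orthonormality, Mecke's formula and Cauchy–Schwarz therefore give
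$$\mathbb E\Big(\sum_By_Bc_B\xi_B\Big)^2\le\sum_\alpha y_\alpha\Big(\sum_By_Bc_B\,s(I_\alpha,B)\Big)^2\le D^2\sum_By_Bc_B\sum_\alpha y_\alpha\,s(I_\alpha,B)^2.$$
By (2) this is at most $D^2k$. The triangle inequality and $\sqrt2+\frac12<2$ finish the proof. ∎

### C. Moving budget between the stages

We now drop assumption $(*)$. For a multiset $M$ of blocks define
$$\mathrm{cost}(M)=|M|+\mu(\cup M).$$
A node that is covered several times is charged only once. This is the source of the savings.

**Lemma 4.6.** *In polynomial time we can sample a multiset $M$ of blocks and a number $Z\ge\mathrm{cost}(M)$ such that:*

1. *$\mathbb E\,\omega(\cup M)\ge(1-1/e+\delta)L$ and $\mathbb E[\omega(\cup M)^2]\le6\,\mathrm{LP}^2$;*
2. *$\mathbb EZ\le(1-2\epsilon)k$, and $Z$ has standard deviation at most $2D\sqrt k+d^{-10}k$.*

*Proof:* Call a node *tight* if $\ell_j\ge1/2$. Call a block *large* if it contains more than $d$ tight nodes, and *small* otherwise. Partition $U$ into three classes:

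- $U_0$, the nodes that are not tight;
- $U_1$, the tight nodes that receive load at least $1/4$ from large blocks;
- $U_2$, the remaining tight nodes, which receive load at least $1/4$ from small blocks.

Choose a class with $\sum_{j\in U_i}\omega_j\ell_j\ge L/3$. It also has $\omega(U_i)\ge L/3$.

Let $\phi(z)=1-e^{-z}$. The ratio $\phi(z)/z$ is decreasing. It equals $1-1/e$ at $z=1$, and lies between $0.785$ and $0.79$ at $z=1/2$.

*Case $U_0$.* Take $M\sim\mathrm{Poi}(y)$ and $Z=\mathrm{cost}(M)$. Then $\mathbb EZ\le\sum_By_Bc_B$. Every node has $\phi(\ell_j)\ge(1-1/e)\ell_j$, and each node of $U_0$ gains a further $0.15\,\ell_j$. The total gain is at least $L/20\ge\delta L$.

*Case $U_1$.* Put $\eta=pd/10\le1/10$. For each large block $B$, add a new block with the same owner, consisting of the tight nodes of $B$ and having intensity $\eta y_B$. Let $y^+$ and $\ell^+$ be the new intensities and loads. Take $M\sim\mathrm{Poi}(y^+)$ and $Z=\mathrm{cost}(M)$.

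Let $Q=\sum_{j\text{ tight}}p_j\ell_j$. Because the instance is $p$-reliable,
$$Q\ge pd\sum_{B\text{ large}}y_B.$$
The added intensity is therefore at most $Q/10$. The loads of nodes that are not tight do not change, while a tight node is covered with probability
$$\phi(\ell_j^+)\le\phi(\ell_j)+\eta\ell_j\le0.9\,\ell_j.$$
It follows that
$$\mathbb EZ\le\Big(\sum_By_B+\frac Q{10}\Big)+\Big(\sum_jp_j\ell_j-\frac Q{10}\Big)=\sum_By_Bc_B.$$

No load decreases, and every $j\in U_1$ has $\ell_j+\eta/4\le\ell_j^+\le2$. The gain is thus at least $e^{-2}(\eta/4)\,\omega(U_1)\ge pdL/900$. This exceeds $\delta L$ because $pd\ge d^{-1/2}$.

*Case $U_2$.* Assumption $(*)$ holds with $U'=U_2$ and with the small blocks as $\mathcal B'$. Run CORRELATEDROUNDING and take $Z=\sum_{B\in M}c_B$, which has mean $\sum_By_Bc_B$. Lemmas 4.4 and 4.5 give the expected value and the standard deviation.

*Standard deviation in the first two cases.* Set $y^+=y$ in Case $U_0$. We have $\mathrm{Var}|M|=\sum_By_B^+\le\mathbb EZ\le k$. If the blocks containing both $i$ and $j$ have total intensity $\tau$, then the coverage indicators of $i$ and $j$ have covariance
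$$e^{-\ell_i^+-\ell_j^++\tau}(1-e^{-\tau})\le\tau.$$
Hence $\mathrm{Var}\,\mu(\cup M)\le\sum_By_B^+\mu(B)^2\le D^2k$, and $Z$ has standard deviation at most $2D\sqrt k$.

*Second moment.* In all three cases, $\omega(\cup M)$ is stochastically dominated by $\sum_{B\in M'}\omega(B)$ with $M'\sim\mathrm{Poi}(2y)$. By Lemma 4.1, this sum has second moment $4L^2+2\sum_By_B\,\omega(B)^2\le6\,\mathrm{LP}^2$. ∎

### D. The main result

**Theorem 4.7.** *For every sufficiently small $p>0$, there is a randomized algorithm with running time $n^{\mathrm{poly}(1/p)}$ that achieves ratio*
$$1-1/e+\delta/8=1-1/e+p^{1/3}e^{-O((\ln\ln(1/p))^2)}$$
*on all $p$-reliable instances with an additive or symmetric submodular influence function.*

*Proof:* We start with additive functions. Sample $M$ by Lemma 4.6. If $Z\le(1-\epsilon)k$, let $S$ be the set of owners of the blocks of $M$. Otherwise let $S=\emptyset$.

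We have $k\ge k_0$, and $d^{-10}\le\epsilon^2/2$ for small $p$. The standard deviation of $Z$ is therefore at most $\epsilon^2k$. By Chebyshev's inequality, the sample is rejected with probability at most $\epsilon^2$. By Cauchy–Schwarz, rejected samples contribute at most $3\epsilon\,\mathrm{LP}$ to $\mathbb E\,\omega(\cup M)$.

Suppose the sample is accepted, and put $T=\cup M\subseteq\mathcal N(S)$. Then $k-|S|\ge\mu(T)+\epsilon k$. Consider the policy that seeds all of $R\cap T$ if it can afford to, and seeds nothing otherwise. Given that $j\in T$ arrives, the number of other arrivals in $T$ has mean at most $\mu(T)$ and variance at most $k$. So $j$ fails to be seeded with probability at most $k/(\epsilon k-1)^2\le\epsilon$. Thus $A(S)\ge(1-\epsilon)\omega(T)$, and
$$\mathbb EA(S)\ge(1-\epsilon)\big[(1-1/e+\delta)(1-3\epsilon)-3\epsilon\big]\mathrm{LP}\ge(1-1/e+\delta/2)\,\mathrm{LP}.$$

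Since $A(S)\le\mathrm{LP}$, a single run has $A(S)\ge(1-1/e+\delta/4)\mathrm{LP}$ with probability at least $\delta/4$. The best of $O(1/\delta)$ runs achieves ratio $1-1/e+\delta/4$.

Now let $f(T)=g(|T|)$. As before, we may assume $k\ge k_0$. If $|U|\le k/2$, choosing one neighbor in $X$ for every node of $U$ is optimal.

Otherwise, let $\nu$ be the optimum of the same instance with influence function $|T|$. Choosing neighbors for any $\lfloor k/2\rfloor$ nodes shows that $\nu\ge p\lfloor k/2\rfloor\ge64/\delta^2$. By Jensen's inequality, $\mathrm{OPT}\le g(\nu)$.

Run the additive algorithm with unit weights. With probability at least $2/3$ it returns a set $S$ for which $Y=\min\{k-|S|,\,|R\cap\mathcal N(S)|\}$ satisfies
$$(1-1/e+\delta/4)\,\nu\le\mathbb EY\le\nu.$$
Deleting one arrival lowers $Y$ by at most one, and at most $Y$ arrivals have this effect. The Efron–Stein inequality gives $\mathrm{Var}\,Y\le\mathbb EY\le\nu$. By concavity of $g$,
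$$A(S)=\mathbb E\,g(Y)\ge\frac{g(\nu)}\nu\,\mathbb E\min\{Y,\nu\}\ge\frac{g(\nu)}\nu\big(\mathbb EY-\sqrt\nu\big)\ge(1-1/e+\delta/8)\,g(\nu). \qquad\blacksquare$$

The function $|T|$ in Theorem 3.3 is both additive and symmetric submodular. The two theorems therefore combine as follows.

**Corollary 4.8.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For each of the two classes of influence functions, the supremum of the ratios achievable in randomized polynomial time on $p$-reliable instances is $1-1/e+p^{1/3+o(1)}$ as $p\to0$.*

## V. Simpler Approaches and Their Limits

### A. The greedy algorithm gains at most $O(\sqrt p)$

The algorithm of [1] for our two classes tries every second-stage budget $t$. For each $t$, it greedily selects $k-t$ nodes to maximize
$$F_t(S)=\mathbb E\big[\max\{f(T):T\subseteq R\cap\mathcal N(S),\ |T|\le t\}\big].$$
It then returns the best of these sets. One might hope that a better analysis of this algorithm would give Theorem 4.7. The following adaptation of Johnson's example for greedy set cover [17] rules this out.

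**Theorem 5.1.** *For every sufficiently small $p$, there are instances with $f(T)=|T|$, all $p_j=p$, and arbitrarily large $k$, on which the greedy algorithm with exact values of $F_t$ has ratio at most $1-1/e+O(\sqrt p)$.*

*Proof:* Put $d=\lceil p^{-1/2}\rceil$, and let $\kappa$ be a large multiple of $(d+1)!$. Arrange $U$ as a grid with $\kappa$ columns and rows $0,\dots,d-1$. Each column is the neighborhood of a node of $X$. In addition, partition row $i$ into groups of size $d+1-i$, and make each group the neighborhood of a further node of $X$. Set $k=\kappa+\lceil2pd\kappa\rceil$. Choosing the columns gives $\mathrm{OPT}\ge pd\kappa-1/4$, by (1).

For every $t\ge1$, $F_t(S)$ is a strictly increasing function of $|\mathcal N(S)|$. The algorithm therefore always takes a node with the most new neighbors. Once rows $0,\dots,i-1$ are covered, a column or a group in a later row offers at most $d-i$ new neighbors. An unused group in row $i$ offers $d+1-i$. The algorithm thus covers the rows in order.

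Completing $b$ rows takes
$$\kappa\sum_{i=0}^{b-1}\frac1{d+1-i}\ge\kappa\ln\frac{d+2}{d+2-b}$$
steps, so $b\le(d+2)(1-e^{-k/\kappa})$. The output has value at most
$$p(b+1)\kappa\le pd\kappa\,\big(1-1/e+2pd+1/\kappa+3/d\big).$$
The claim follows for large $\kappa$. ∎

### B. Separate budgets and Cover functions

The improvement over $1-1/e$ depends on the shared budget. Suppose instead that the first stage has its own budget and the second stage has budget $|U|$. With $f(T)=|T|$ and all $p_j=p$, the value of $S$ is $p|\mathcal N(S)|$. This is Max-$k$-Cover, so by [5] it is NP-hard to beat $1-1/e$ by any constant, for every $p$.

The improvement also depends on the influence function. Let $f$ be a Cover function, let $X$ be a single node adjacent to all of $U$, and let every neighbor arrive with probability one. Finding the second-stage seeds is then Max-$k$-Cover again. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficiently computable policy extends Theorem 4.7 to the whole Triggering model.
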